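# Optimal learning of holomorphic operators without the parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for holomorphic operators assume that the learner is given coordinates in which the operator is holomorphic. Adcock, Dexter and Moraga asked whether this requirement can be relaxed. We determine the cost of removing it. In our setting, the input and output are holomorphic functions of infinitely many latent variables, with $\ell^p$-summable anisotropy. The latent variables are never observed, their distribution is arbitrary, and the operator itself need only be stable. This covers parametric PDEs, inverse problems and operators defined by unknown equations.

With observed latent variables, $m$ samples give the rate $m^{-\kappa}$, where $\kappa=1/p-1/2$ in Hilbert spaces and $\kappa=1/p-1$ in Banach spaces. We first give a problem-agnostic procedure, with no encoder, whose minimizers all attain $m^{-\kappa/2}$ for Lipschitz-stable operators, up to logarithms and outside any fixed fraction of inputs. Next, we prove that the exponent $\kappa/2$ is optimal in both settings, for every $0<p<1$. Hiding the parametrization therefore squares the sample complexity. Finally, we show that for $p<2/3$ a polynomial loss persists even when the latent variables are uniformly distributed.

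## 1 Introduction

In operator learning, an unknown map $F:\mathcal X\to\mathcal Y$ between Banach spaces is approximated from $m$ pairs $(X_i,F(X_i))$ with $X_i\sim\mu$. Lipschitz continuity alone gives only logarithmic rates [15]. The main known route to algebraic rates is holomorphy.

In the formulation of Adcock, Dexter and Moraga [1], one has $F=f\circ\iota$. Here $\iota$ sends an input to a sequence of parameters in $[-1,1]^{\mathbb N}$, and $f$ is holomorphic with $\ell^p$-summable anisotropy, $0<p<1$. They prove that deep learning attains the rate $m^{-\kappa}$ up to logarithms, where

$$
\kappa=\begin{cases}1/p-1/2&\text{in the Hilbert case},\\ 1/p-1&\text{in the Banach case}.\end{cases}\tag{1.1}
$$

Their encoder evaluates $\iota$, so the network receives the parameters behind every input. They regard this requirement as technical and ask whether it can be relaxed [1, §6].

This question separates operator learning from parametric approximation. A learner who is handed coefficient fields and PDE solutions does not see the parameters that generated them. In an inverse problem, evaluating $\iota$ is the task itself. We show that algebraic rates survive without $\iota$, and that the optimal exponent is exactly half of (1.1).

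### 1.1 Contributions

1. We replace $\iota$ by a latent-variable model (Assumption 2.1). The parametrization, the latent distribution and the ordering of the variables are all unknown. The operator need not be differentiable.
2. (Theorem 3.1) We construct a procedure that depends on $m$ only. For Lipschitz-stable operators, all its minimizers have error $(\eta m)^{-\kappa/2}$, up to logarithms, outside a set of inputs of probability $\eta$. In Hilbert spaces, encoding errors and noise are amplified by a constant only.
3. (Theorem 4.1) No procedure has a better exponent. This holds for every $0<p<1$, in both cases of (1.1), and already for scalar outputs.
4. (Theorem 4.3) For uniform latent variables, injective parametrizations and globally Lipschitz operators on Hilbert space, the optimal exponent is within $1/4$ of $1/(2p)$.
5. (Proposition 4.4) Methods that are linear in the training outputs attain no algebraic mean-square rate.

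### 1.2 Relation to previous work

The closest work is [1], together with the sampling theory in [2]. Later results treat statistical noise [12, 21], extrapolation [3] and kernel methods [4]. In all of them the learner has coordinates in which the target is holomorphic.

Kovachki, Lanthaler and Mhaskar [15] obtain algebraic sample complexity by assuming efficient approximation by a fixed architecture. The survey [8] asks for further relevant classes with algebraic sample complexity. Hidden parametrizations appear in manifold learning [10] and in learning polynomial generators [9], where the latent dimension is finite and enters the bounds. We know of no earlier minimax result for the problem studied here.

Several ingredients are borrowed. Our predictor is a learned variational regularizer, as in [17]. Its analysis uses sample compression [18] and Lepski's rule [16]. Lemma B.3 adapts Talagrand's random halving of zonotopes [23] to nonlinear maps and combines it with Maurey's empirical method [20]. The lower bound uses local decoding of Reed–Muller codes [24] and linear relaxations of parity checks [11]. Its design is related to fault-tolerant computation on encoded data [22].

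## 2 Notation, assumptions, setup and examples

### 2.1 Notation

We write $|\cdot|$ for Euclidean, $\ell^2$ and Frobenius norms, and $d_H$ for Hausdorff distance. Let $D=[-1,1]^{\mathbb N}$ carry the product topology, and let $\varrho$ be its uniform probability measure.

For $A\ge1$, let $\mathcal E_A=\{z\in\mathbb C:|z-1|+|z+1|\le2A\}$ be the Bernstein ellipse with major semi-axis $A$. For a nonnegative $b\in\ell^1$, set

$$
\mathcal R(b)=\bigcup\Big\{\prod_j\mathcal E_{A_j}:\ \sum_j(A_j-1)b_j\le1\Big\}.
$$

For a Banach space $\mathcal Z$, the class $\mathcal H(b;\mathcal Z)$ consists of the continuous maps $D\to\mathcal Z$ that have an extension to $\mathcal R(b)$ which is bounded by one and holomorphic in every finite set of variables. The extension takes values in the complexification of $\mathcal Z$. This is the holomorphy notion of [1]. We will use that

$$
\sum_jb_j|x_j|\le1+\|b\|_1\qquad\text{for }x\in\mathcal R(b).\tag{2.1}
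$$

### 2.2 Assumptions and setup

**Assumption 2.1.** Let $(x,X,Y)$ be a strongly measurable random element of $D\times\mathcal X\times\mathcal Y$. The law $\varsigma$ of $x$ is arbitrary.

- **(A.I)** There are $0<p<1$, $b\in\ell^p$, a Banach space $\mathcal W$ and maps $a\in\mathcal H(b;\mathcal X)$, $f\in\mathcal H(b;\mathcal Y)$, $r\in\mathcal H(b;\mathcal W)$ with $r(x)=0$ almost surely.
- **(A.II)** For some $0\le\sigma\le1$, we have $\|X-a(x)\|+\|Y-f(x)\|\le\sigma$ almost surely.
- **(A.III)** There is a nondecreasing $\omega$ with $\omega(0)=0$ such that, for $\varsigma$-almost every $x$ and every $x'\in D$,
$$
\|f(x')-f(x)\|\le\omega\big(\|a(x')-a(x)\|+\|r(x')\|\big).
$$

By (A.III), the relation $F(a(x))=f(x)$ defines an operator almost everywhere with respect to $\mu=a\sharp\varsigma$. The *Hilbert case* means that $\mathcal X,\mathcal Y,\mathcal W$ are Hilbert spaces.

The learner sees independent copies $(X_1,Y_1),\dots,(X_m,Y_m)$ of $(X,Y)$ and nothing else. For a fresh pair $(X,Y)$, we measure its error by

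$$
e_\eta(\widehat F)=\min\{t\ge0:\ \mathbb P(\|\widehat F(X)-Y\|>t)\le\eta\}.
$$

When $\sigma=0$, these quantiles determine the Bochner errors through

$$
\|F-\widehat F\|_{L^q_\mu}^q=\int_0^1e_\eta(\widehat F)^q\,d\eta .\tag{2.2}
$$

**Models.** A *network* is a list of nodes. Each node is an input, one of the constants $-1$ and $1/2$, or the sum or product of two earlier nodes. The output is the last node, and the size is the number of nodes. Since $4uv=(u+v)^2-(u-v)^2$, this is a sparse feedforward network with quadratic activation and skip connections.

A *model of size at most $S$* is a triple $\mathsf M=(I,\ell,N)$. Here $I\subseteq\{1,\dots,m\}$, $|I|\le S$, $\ell\le S$, and $N:\mathbb R^I\times\mathbb R^\ell\to\mathbb R$ is a network of size at most $S$. The model predicts

$$
F_{\mathsf M}(X)=\sum_{i\in I}\hat\lambda_iY_i,\qquad
(\hat\lambda,\hat\xi)\in\operatorname*{argmin}_{|\lambda|\le3,\ \xi\in[-1,1]^\ell}\Big\|X-\sum_{i\in I}\lambda_iX_i\Big\|+|N(\lambda,\xi)|^{1/2},\tag{2.3}
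$$

with ties broken lexicographically.

**Training.** For each power of two $S\le m/2$, let $\widehat F_S$ be the predictor of any minimizer of

$$
\hat e_S=\min_{\operatorname{size}(\mathsf M)\le S}\ \max_{1\le j\le m}\|F_{\mathsf M}(X_j)-Y_j\|.\tag{2.4}
$$

Given $X$, take the largest $S$ such that

$$
\|\widehat F_S(X)-\widehat F_{S'}(X)\|\le2\hat e_{S'}\quad\text{for all powers of two }S'\le S.\tag{2.5}
$$

Set $\widehat F(X)=\widehat F_S(X)$ if this vector has norm at most $4$, and $\widehat F(X)=0$ otherwise.

### 2.3 Discussion of assumptions

If $a$ is injective and $r=0$, then $F=f\circ\iota$ with $\iota=a^{-1}$, as in [1]. We additionally require $a$ to be holomorphic. This holds for the affine, quadratic and log-transformed parametrizations discussed there. Some such condition is needed, since otherwise an arbitrary bounded functional could be placed in the first coordinate of $\iota$.

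We drop the quasi-uniformity, absolute continuity and monotone summability conditions of [1]. Condition (A.II) permits noise and any uniformly accurate encoding and decoding of inputs and outputs.

Condition (A.III) replaces Lipschitz continuity of $\iota$ into $\ell^\infty$. For separably supported inputs and quasi-uniform $\varsigma$, that condition can only hold after truncating the parametrization. Indeed, a separable subset of $\ell^\infty$ is covered by countably many balls of radius $1/2$, and each is $\varrho$-null.

The following examples satisfy (A.I) after rescaling.

**Example 2.2 (Parametric PDEs and inverse problems).** Let $a(x)=a_0+\sum_jx_j\psi_j$ be a uniformly elliptic coefficient on a bounded Lipschitz domain, with $(\|\psi_j\|_{L^\infty})_j\in\ell^p$. Let $f(x)\in H^1_0$ solve the diffusion equation with a fixed source. Both maps are holomorphic [6], and (A.III) holds with $\mathcal X=L^\infty$, $r=0$ and $\omega(t)=Ct$.

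Now exchange $a$ and $f$, so that the coefficient in $L^2$ is to be recovered from the solution in $H^1_0$. Suppose the coefficients are bounded in $H^1$ and the source lies between two positive constants. Then (A.III) holds with $\omega(t)=Ct^{1/6}$ by [5].

**Example 2.3 (Unknown equations).** Suppose $\mathcal P(X,F(X))=0$ for an unknown continuous polynomial map $\mathcal P$ between Hilbert spaces. Suppose also that the coefficients of $X$ and $F(X)$ in some orthonormal bases are dominated by an $\ell^p$ sequence. Let $x$ list the normalized coefficients of both. Then $a$ and $f$ are linear, and we take $r=\mathcal P(a,f)$. Condition (A.III) becomes an a posteriori error estimate. The equation $Y^3=X$, with $\omega(t)=Ct^{1/3}$, shows that $F$ need not be differentiable.

## 3 Main results I: upper bounds

**Theorem 3.1 (Learning without the parametrization).** *Suppose Assumption 2.1 holds. Let $m\ge3$, $0<\epsilon<1$ and $L=\log^3(m)\log(m/\epsilon)$. With probability at least $1-\epsilon$, for every choice of minimizers in (2.4) and every $0<\eta\le1$,*

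$$
e_\eta(\widehat F)\le3\big(E+\omega(E)\big),\qquad E=C(b,p)\Big[(\eta m/L)^{-\kappa/2}+\Gamma\sigma\Big].
$$

*Here $\kappa$ is given by (1.1). In the Hilbert case $\Gamma=1$, and otherwise $\Gamma=(\eta m)^{1/4}$.*

The procedure does not use $b$, $p$, $\varsigma$, $\sigma$, $\omega$ or $r$. For Hölder stability $\omega(t)=Ct^\alpha$ with $\alpha\le1$, it gives the exponent $\alpha\kappa/2$.

The next statement shows that arbitrary latent distributions alone cause no loss of exponent. It is a routine leave-one-out bound, using the tail splitting idea of [14], and serves only as a benchmark.

**Proposition 3.2 (Observed latent variables).** *Let $\sigma=0$ and $0<\eta<1$. Suppose the learner is given $b$ and the latent variables of the training and test points. Then it can achieve error at most $C(b,p)\eta^{-1/2}(\eta m)^{-\kappa}$ with probability at least $1-\eta$ over all these points. Here $\kappa=1/p-1/2$ whenever $\mathcal Y$ is a Hilbert space, and $\kappa=1/p-1$ otherwise.*

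## 4 Main results II: lower bounds

Fix $0<p<1$ and the sequence

$$
b_j=(j\log^2(j+1))^{-1/p},\tag{4.1}
$$

which is decreasing and belongs to $\ell^p$. Let $\mathfrak P(\mathcal X)$ be the set of problems satisfying Assumption 2.1 with this $b$ and with

$$
\mathcal Y=\mathbb R,\qquad r=0,\qquad\sigma=0,\qquad\omega(t)=t.
$$

For a set of problems $\mathfrak P$, let $\theta_m(\eta;\mathfrak P)$ be the infimum of all $t$ such that some learner achieves $e_\eta\le t$ with probability at least $3/4$ on every problem in $\mathfrak P$. Learners may be randomized and have unlimited computing power.

**Theorem 4.1 (The exponent is optimal).** *Let $\mathcal X=\ell^2$ and $\kappa=1/p-1/2$, or let $\mathcal X=\ell^\infty$ and $\kappa=1/p-1$. For every $\gamma>0$ there is $c=c(p,\gamma)>0$ such that*

$$
\theta_m(\eta;\mathfrak P(\mathcal X))\ge c\,(1+\eta m)^{-\kappa/2-\gamma}\qquad\text{for all }m\ge1,\ 0<\eta\le1/10.
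$$

For fixed $\eta\le1/10$, accuracy $\varepsilon$ therefore costs $\varepsilon^{-2/\kappa+o(1)}$ samples. With observed latent variables it costs $O(\varepsilon^{-1/\kappa})$.

**Corollary 4.2 (Bochner norms).** *In both cases, for $1\le q<\infty$, the smallest $L^q_\mu$ error that can be guaranteed with probability $3/4$ on $\mathfrak P(\mathcal X)$ is $m^{-\min\{\kappa/2,\,1/q\}+o(1)}$.*

The hard problems in Theorem 4.1 have discrete latent distributions. To compare directly with the measure used in [1], let $\mathfrak P_{\rm unif}\subset\mathfrak P(\ell^2)$ consist of the problems with $\varsigma=\varrho$ and $a$ injective. For these problems, $\iota=a^{-1}$ is continuous, $\iota\sharp\mu=\varrho$, and $F=f\circ\iota$ is $1$-Lipschitz on all of $a(D)$.

**Theorem 4.3 (Uniform latent variables).** *For every $\gamma>0$ there is $c=c(p,\gamma)>0$ such that*

$$
\theta_m(1/10;\mathfrak P_{\rm unif})\ge c\,m^{-\frac1{2p}-\frac14-\gamma}\qquad\text{for all }m\ge1.
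$$

Theorem 3.1 gives the exponent $\frac1{2p}-\frac14$ on this class. For $p<2/3$, Theorem 4.3 shows that the exponent $1/p-1/2$ of [1] cannot be attained without $\iota$.

**Proposition 4.4 (Linear methods fail).** *Consider any learner of the form $\widehat F(X)=\sum_i\lambda_i(X;X_1,\dots,X_m)Y_i$. For every $m\ge3$, some problem in $\mathfrak P(\ell^2)$ has*

$$
\mathbb E\|F-\widehat F\|^2_{L^2_\mu}\ge c(p)(\log m)^{-C(p)}.
$$

This covers least squares and kernel regression with any features computed from the inputs alone, including PCA features.

## 5 Conclusions and limitations

Holomorphically generated data and a stable input–output relation suffice for algebraic sample complexity, with no encoder or parametrization. The optimal exponent is half of (1.1). The requirement questioned in [1] thus has a precise statistical value.

There are four limitations.

1. The results concern sample complexity. Training is a finite search and (2.3) is nonconvex, and we give no efficient algorithm.
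2. For uniform latent variables, we only locate the exponent in $[\frac1{2p}-\frac14,\frac1{2p}+\frac14]$.
3. The Banach exponent is a worst case over spaces, and optimality is proved only for Lipschitz stability.
4. Unbounded latent variables, such as Gaussian ones, are not covered.

## A Overview of the proofs

For the upper bound, we approximate the range of $(a,f,r)$ to accuracy $n^{-\kappa}$ using about $n$ vectors. About $n^2$ numbers describe their position relative to a suitable set of training snapshots. This gives an accurate model of size about $n^2$, and models of that size generalize from about $n^2$ samples.

Truncating a polynomial expansion only gives uniform accuracy $n^{1-1/p}$. To gain the extra factor $n^{-1/2}$ in Hilbert spaces, we change the latent variables and approximate only the range of the map (Lemma B.3).

For the lower bound, we store $K^{2-o(1)}$ bits in a $K\times K$ matrix. We then write equations in $K^{1+o(1)}$ latent variables that retrieve any chosen bit and copy it $K$ times. Error correction makes the retrieval stable enough that the output can have size $K^{-\kappa-o(1)}$.

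## B Proof of Theorem 3.1

Enlarging $b$ enlarges $\mathcal H(b;\mathcal Z)$, and permuting the latent variables leaves the data unchanged. We may therefore assume that $b$ is positive and nonincreasing. Constants $C$ and $n_0$ depend only on $b$ and $p$.

### B.1 Supporting lemmas

The first lemma is standard [6, 7]. We recall the argument.

**Lemma B.1 (Chebyshev expansions).** *There is an enumeration $\phi_1,\phi_2,\dots$ of the tensor Chebyshev polynomials $T_\nu$ whose initial segments are downward closed, such that every $g\in\mathcal H(2b;\mathcal Z)$ satisfies*

$$
g=\sum_kc_k\phi_k,\qquad\|c_k\|\le d_k:=Ck^{-1/p}.
$$

*Proof.* Cauchy's formula gives $\|c_\nu\|\le\prod_{\nu_j\ne0}2\rho_j^{-\nu_j}$ whenever $\rho_j\ge1$ and $\sum_j(\rho_j-1)b_j\le1$. Choose $J$ with $\sum_{j>J}b_j<1/(8e)$. Let $\delta_\nu$ be the infimum of

$$
2^J\prod_{j\le J}\rho_j^{-\nu_j}\prod_{j>J}(2/\rho_j)^{\nu_j}
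$$

over such $\rho$ with $\rho_j\ge2$ for $j>J$. Then $\|c_\nu\|\le\delta_\nu$, and $\delta_\nu$ is nonincreasing in $\nu$.

Write $\nu'=(\nu_j)_{j>J}$ and $s=\|\nu'\|_1$. Take $\rho_j=\rho_*:=1+1/(2\|b\|_1)$ for $j\le J$, and $\rho_j=2+\nu_j/(4b_j\max\{s,1\})$ otherwise. This gives

$$
\delta_\nu\le2^J\rho_*^{-(\nu_1+\dots+\nu_J)}\frac{s!}{\nu'!}(8eb)^{\nu'}.
$$

By [7, Theorem 7.2], the sequence $\frac{\|\nu\|_1!}{\nu!}\alpha^\nu$ is $p$-summable when $\alpha\in\ell^p$ and $\|\alpha\|_1<1$. Hence $(\delta_\nu)\in\ell^p$. Order it decreasingly, breaking ties by total degree. The series converges absolutely and equals $g$ by continuity. ∎

By downward closedness, $\phi_1,\dots,\phi_n$ involve at most $n$ variables, and $\phi_k=T_\nu$ has $\prod_j(\nu_j+1)\le k$. Thus $\phi_k$ is bounded by one and $k^2$-Lipschitz in the maximum norm. The identities $T_{2j}=2T_j^2-1$ and $T_{2j+1}=2T_jT_{j+1}-T_1$ give it a network of size $O(\log(k+1))$.

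The next lemma uses the determinant potential familiar from [19].

**Lemma B.2 (Selecting snapshots).** *Let $u_1,\dots,u_m$ be vectors of norm at most $B$ in a Hilbert space, all within distance $t>0$ of a subspace of dimension at most $n$. There is a set $I$ with $|I|\le4n\log(1+B^2/t^2)$ such that, for every $j$,*

$$
\Big\|u_j-\sum_{i\in I}\lambda_iu_i\Big\|\le3t\quad\text{for some }|\lambda|\le3.
$$

*Proof.* Start with $I=\emptyset$. Add an index $j$ whenever

$$
q_j:=\min_\lambda\Big(\Big\|u_j-\sum_{i\in I}\lambda_iu_i\Big\|^2+t^2|\lambda|^2\Big)>9t^2 .
$$

Indices in $I$ have $q_j\le t^2$, so the process stops, and it stops with the required property.

Let $G$ be the Gram matrix of the selected vectors. By the Schur complement formula, each step multiplies $\det(\mathrm{Id}+G/t^2)$ by $1+q_j/t^2>10$. Projecting onto the subspace and its complement gives $G=G_1+G_2$, with both terms positive semidefinite, $\operatorname{rank}G_1\le n$ and $\operatorname{tr}G_2\le|I|t^2$. Therefore

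$$
|I|\log10\le n\log\Big(1+\frac{|I|B^2}{nt^2}\Big)+|I|\le n\log\Big(1+\frac{B^2}{t^2}\Big)+2|I|.
$$

The claim follows because $\log10-2>1/4$. ∎

### B.2 Compressing the range of a Hilbert-valued map

**Lemma B.3.** *Let $H$ be an infinite-dimensional Hilbert space, let $g\in\mathcal H(b;H)$, and let $n\ge n_0$ be a power of two. There are $v_1,\dots,v_{2n}\in H$ of norm at most $C$, and polynomials $P_i:[-1,1]^{2n}\to[-1,1]$ with networks of size at most $Cn\log^2n$, such that $\tilde g=\sum_iv_iP_i$ satisfies*

$$
d_H\big(\tilde g([-1,1]^{2n}),\,g(D)\big)\le Cn^{1/2-1/p}.
$$

*Proof.* Put $\tau=n^{1-1/p}$ and $\beta=\sum_{j>n}b_j\le C\tau$. Choose $n_0$ so that $8e\beta\le1$.

*Step 1: Expansion.* For $x'\in[-1,1]^n$ and finitely supported $\zeta=(\zeta_j)_{j>n}$, let

$$
G(x',\zeta)=g\big(x',(\zeta_j/b_j)_{j>n}\big).
$$

Every $z\in\mathbb C$ lies in $\mathcal E_{1+|z|}$. Hence, for complex $\zeta$ with $\|\zeta\|_1\le1/2$, the map $G(\cdot,\zeta)$ is holomorphic and bounded by one on $\mathcal R(2b)$. Its $k$th Chebyshev coefficient is thus holomorphic in $\zeta$ and bounded by $d_k$.

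For a multi-index $\alpha$ of order $q$, apply Cauchy's estimate with radii $\alpha_j/(2q)$. It bounds the Taylor coefficient of $\zeta^\alpha$ by $d_k(2e)^qq!/\alpha!$. Consequently, for $\|\zeta\|_1\le2\beta$,

$$
G(x',\zeta)=\sum_k\sum_{q\ge0}\ \sum_{j_1,\dots,j_q>n}c_{k;j_1\dots j_q}\,\phi_k(x')\,\zeta_{j_1}\cdots\zeta_{j_q},\qquad\|c_{k;j_1\dots j_q}\|\le d_k(2e)^q.\tag{B.1}
$$

The coefficients are symmetric in the $j_i$, and only those $\phi_k$ that depend on $x'$ alone occur.

*Step 2: Reduction to $2n$ variables.* For a list $J=(j_1,\dots,j_s)$ of indices greater than $n$, with repetitions allowed, define

$$
Q_J=\Big\{\frac\beta s\sum_{i=1}^sz_ie_{j_i}:z\in[-1,1]^s\Big\},\qquad M_J=G([-1,1]^n\times Q_J).
$$

The set $Q_J$ is a box whose half-widths sum to $\beta$. These half-widths can approximate $(b_j)_{j>n}$ arbitrarily well in $\ell^1$. By (B.1), $G$ is Lipschitz in $\zeta\in\ell^1$, and $g$ is continuous. So some list, of length $n$ times a power of two, has $d_H(M_J,g(D))\le\tau/\sqrt n$.

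We claim that every list $J$ of length $2s$ has a sublist $J'$ of length $s$ with

$$
d_H(M_J,M_{J'})\le C\beta/\sqrt s.\tag{B.2}
$$

Let $\mathcal B$ be the space of continuous $H$-valued functions on $[-1,1]^n\times2Q_J$ with the uniform norm. Put $w_i=\partial G/\partial\zeta_{j_i}\in\mathcal B$, and let $\varepsilon_1,\dots,\varepsilon_s$ be independent random signs. Differentiate (B.1) and apply the Hilbert space inequality $\mathbb E\|\sum_i\varepsilon_ic_i\|\le(\sum_i\|c_i\|^2)^{1/2}$ to each coefficient. This gives

$$
\mathbb E\Big\|\sum_{i=1}^s\varepsilon_iw_{2i}\Big\|_{\mathcal B}\le\sqrt s\sum_kd_k\sum_{q\ge1}q(2e)^q(2\beta)^{q-1}\le C\sqrt s,
$$

and likewise for the odd indices.

Keep $j_{2i}$ in $J'$ if $\varepsilon_i=1$, and keep $j_{2i-1}$ otherwise. Let $Z,Z'\subset\mathcal B$ be the images of $Q_J,Q_{J'}$ under the linear map $\zeta\mapsto\sum_j\zeta_j\,\partial G/\partial\zeta_j$. These sets are convex. Comparing their support functions gives

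$$
d_H(Z,Z')=\frac\beta{2s}\sup_{\|u\|_{\mathcal B^*}\le1}\Big|\sum_{i=1}^s\varepsilon_i\big(|u(w_{2i})|-|u(w_{2i-1})|\big)\Big|.
$$

The contraction principle [13, Theorem 4.12] states that, for bounded $T\subset\mathbb R^s$,

$$
\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_i|t_i|\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_i\varepsilon_it_i\Big|.
$$

Hence some choice of signs has $d_H(Z,Z')\le C\beta/\sqrt s$.

Thus every $\zeta\in Q_J$ has a partner $\zeta'\in Q_{J'}$, and conversely, such that the derivative of $G$ in the direction $\zeta-\zeta'$ has $\mathcal B$-norm at most $C\beta/\sqrt s$. The segment between them lies in $2Q_J$. Integrating along it proves (B.2).

Iterating (B.2) and summing a geometric series gives a list $J$ of length $n$ with $d_H(M_J,g(D))\le C\tau/\sqrt n$.

*Step 3: Reduction of the output dimension.* By (B.1), $M_J$ is the range of

$$
\xi=(x',z)\in[-1,1]^{2n}\ \longmapsto\ \sum_{k\le n}c_k\phi_k(x')+\sum_\pi c_\pi\psi_\pi(\xi).
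$$

Each $\psi_\pi$ has the form $\phi_k(x')z_{i_1}\cdots z_{i_q}$, and

$$
\sum_\pi\|c_\pi\|\le\sum_{k>n}d_k+\sum_kd_k\sum_{q\ge1}(2e\beta)^q\le C\tau .
$$

The sum over $k\le n$ supplies $n$ of the pairs $(v_i,P_i)$, padded by zeros if necessary.

In the sum over $\pi$, discard the zero terms and those with $k>n^C$ or $q>C\log n$. For large $C$ this costs at most $\tau/\sqrt n$. Each remaining $\psi_\pi$ is bounded by one, is $n^{C}$-Lipschitz, and has a network of size $C\log n$, after enlarging $C$.

Let $\Sigma=\sum_\pi c_\pi\otimes c_\pi/\|c_\pi\|$ and $t=\operatorname{tr}\Sigma\le C\tau$. By Cauchy–Schwarz,

$$
\sum_\pi|\langle c_\pi,v\rangle|\le\sqrt{t\,\langle\Sigma v,v\rangle}\qquad(v\in H).\tag{B.3}
$$

Let $V$ be spanned by $n$ leading eigenvectors of $\Sigma$. Unit vectors $v\perp V$ have $\langle\Sigma v,v\rangle\le t/n$. By (B.3), projecting $\sum_\pi c_\pi\psi_\pi$ onto $V$ changes it by at most $t/\sqrt n$, uniformly in $\xi$.

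*Step 4: Sparsification.* Rotate the eigenbasis of $V$ by a normalized Hadamard matrix. The resulting orthonormal basis $h_1,\dots,h_n$ has $\langle\Sigma h_i,h_i\rangle\le t/n$ for every $i$. By (B.3), the projected sum equals $\sum_is_ih_i\bar P_i$, where $0\le s_i\le t/\sqrt n$ and each $\bar P_i$ is a convex combination of the functions $\pm\psi_\pi$.

Independently for each $i$, let $P_i$ be the average of $R$ independent draws from this convex combination. For fixed $\xi$, Hoeffding's lemma shows that $P_i(\xi)-\bar P_i(\xi)$ is subgaussian with variance proxy $1/R$. Hence $\mathbb E\exp\big(R(P_i(\xi)-\bar P_i(\xi))^2/4\big)\le\sqrt2$, and

$$
\mathbb P\Big(\sum_{i=1}^n(P_i(\xi)-\bar P_i(\xi))^2>1\Big)\le2^{n/2}e^{-R/4}.
$$

Take a union bound over a sufficiently fine grid with $n^{Cn}$ points, and use the Lipschitz bound between grid points. For some power of two $R\le Cn\log n$, there is a realization with $\sum_i(P_i-\bar P_i)^2\le4$ on the whole cube.

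The pairs $(s_ih_i,P_i)$ complete $\tilde g$, with an additional error of at most $2t/\sqrt n$. Each $P_i$ has a network of size $CR\log n$. All the errors are bounded by $C\tau/\sqrt n=Cn^{1/2-1/p}$. ∎

### B.3 A model with small training error

**Lemma B.4.** *Let $n_0\le n\le m$ be a power of two. Put $\Gamma_n=1$ in the Hilbert case and $\Gamma_n=\sqrt{n\log m}$ otherwise, and let $E_n=n^{-\kappa}+\Gamma_n\sigma$. Almost surely, some model of size at most $C_1n^2\log^3m$, where $C_1=C_1(b,p)$, has training error at most $CE_n+\omega(CE_n)$.*

*Proof.* Let $\mathcal Z$ be the $\ell^2$-sum of $\mathcal X,\mathcal Y,\mathcal W$. By enlarging $\mathcal W$, we may assume it is infinite-dimensional. Put

$$
g=(a,f,r),\qquad Z_j=(X_j,Y_j,0),\qquad Z_\lambda=\sum_{i\in I}\lambda_iZ_i .
$$

A constant multiple of $g$ lies in $\mathcal H(b;\mathcal Z)$, and we absorb this constant into $C$ and $d_k$. If $x^j$ is the latent variable of sample $j$, then $\|Z_j-g(x^j)\|\le\sigma$.

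We construct a set $I$ with $|I|\le Cn\log m$ and a function $\Psi\ge0$ on the feasible set of (2.3) such that:

- **(i)** $\operatorname{dist}(Z_\lambda,g(D))\le\Psi(\lambda,\xi)+CE_n$ for all feasible $(\lambda,\xi)$;
- **(ii)** for every $j$, some feasible $(\lambda,\xi)$ has $\|Z_j-Z_\lambda\|+\Psi(\lambda,\xi)\le CE_n$.

*The Hilbert case.* Take $\tilde g$ from Lemma B.3. Every $Z_j$ is within $CE_n$ of its range, and hence of a subspace of dimension at most $2n$. Apply Lemma B.2 to the $Z_j$ and set

$$
\Psi(\lambda,\xi)=\|Z_\lambda-\tilde g(\xi)\|.
$$

The two inclusions in the Hausdorff bound give (i) and (ii).

*The Banach case.* Let $\tau=\sum_{k>n}d_k\asymp n^{-\kappa}$. Define $u=(u',u''):D\to\ell^2$ by

$$
u'=(\sqrt n\,d_1\phi_k)_{k\le n},\qquad u''=(\sqrt{\tau d_k}\,\phi_k)_{k>n}.
$$

Then $|u''|\le\tau$. By Lemma B.1 and Cauchy–Schwarz, $g=Tu$ for a linear map $T:\ell^2\to\mathcal Z$ of norm at most $\sqrt2$.

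Apply Lemma B.2 to the $u(x^j)$ with $t=\tau$. Let $\xi$ list the at most $n$ variables on which $u'$ depends, and set

$$
\Psi(\lambda,\xi)=\sqrt2\,\Big|\sum_{i\in I}\lambda_iu(x^i)-(u'(\xi),0)\Big|.
$$

For any $x'\in D$ extending $\xi$,

$$
\|Z_\lambda-g(x')\|\le\Psi(\lambda,\xi)+\sqrt2\,\tau+3\sqrt{|I|}\,\sigma,
$$

which is (i). For (ii), take $\lambda$ from Lemma B.2 and $\xi$ from $x^j$. Then $\Psi\le4\sqrt2\,\tau$, and the last display with $x'=x^j$ bounds $\|Z_j-Z_\lambda\|$.

*The network.* In both cases, $\Psi$ is the Hilbert norm of a linear combination of at most $Cn\log m$ fixed vectors of norm at most $Cn$. The coefficients are $(\lambda,P(\xi))$, where $P$ lists the $P_i$ or $\phi_1,\dots,\phi_n$. Hence $\Psi=|A(\lambda,P(\xi))|$, where $A$ is the square root of the Gram matrix.

Round the entries of $A$ to $C\log m$ binary digits. This changes $\Psi$ by at most $n^{-\kappa}$, so (i) and (ii) persist. Each entry is computed from $-1$ and $1/2$ with $C\log m$ nodes. Thus $N=\Psi^2$ has size at most $C_1n^2\log^3m$.

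*The training error.* Let $(\hat\lambda,\hat\xi)$ solve (2.3) for the input $X_j$. By (ii), the minimum is at most $CE_n$. By (i), some $x'\in D$ has $\|Z_{\hat\lambda}-g(x')\|\le CE_n$. The first and third components give

$$
\|a(x')-a(x^j)\|+\|r(x')\|\le CE_n .
$$

Condition (A.III) now gives $\|f(x')-f(x^j)\|\le\omega(CE_n)$. The second component completes the proof. ∎

### B.4 Final arguments

For $S\le m$, each node of a network has $O(S^2)$ possible descriptions. So there are at most $m^{cS}$ models of size at most $S$, for a universal constant $c$.

Fix such a model with $S\le m/2$ and condition on the samples in $I$. Its predictor is then fixed, and its errors at the other $m-|I|\ge m/2$ samples are i.i.d. The probability that its training error is smaller than $e_{\eta'}(F_{\mathsf M})$ is therefore at most $(1-\eta')^{m/2}$.

Let $\eta_S=c_0S\log(m/\epsilon)/m$ with a large universal $c_0$. A union bound over models and sizes shows that, with probability at least $1-\epsilon$,

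$$
\mathbb P_{X,Y}\big(\|\widehat F_S(X)-Y\|>\hat e_S\big)\le\eta_S\quad\text{for all }S\text{ and all minimizers.}
$$

Work on this event and fix $S$. Outside a set of test pairs of probability $2\eta_S$, we have $\|\widehat F_{S'}(X)-Y\|\le\hat e_{S'}$ for all $S'\le S$. Since $\hat e_S$ is nonincreasing in $S$, the size $S$ then satisfies (2.5). The selected size is at least $S$, so its prediction is within $2\hat e_S$ of $\widehat F_S(X)$.

Because $\|Y\|\le2$, the final truncation cannot increase the error and keeps it below $6$. Hence

$$
e_{2\eta_S}(\widehat F)\le3\hat e_S .
$$

Given $\eta$, take the largest power of two $S$ with $2\eta_S\le\eta$. Then take the largest power of two $n$ with $C_1n^2\log^3m\le S$. We have $n\asymp\sqrt{\eta m/L}$ and $\Gamma_n\le C\Gamma$, so Lemma B.4 gives the theorem. If no such $S$ and $n\ge n_0$ exist, then $\eta m/L\le C$, and the theorem follows from the bound $6$ after enlarging $C(b,p)$. ∎

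## C Proof of Proposition 3.2

Let $x^0$ be the test point and $n=\lfloor\eta m/8\rfloor$. If $n=0$, predict zero. Otherwise put $\tau=\sum_{k>n}d_k$ and

$$
\boldsymbol\phi_k=(\phi_k(x^i))_{i=0}^m,\qquad T=\sum_{k>n}d_k\boldsymbol\phi_k\boldsymbol\phi_k^\top .
$$

Let $H$ be the orthogonal projection onto the span of $\boldsymbol\phi_1,\dots,\boldsymbol\phi_n$ and the eigenvectors of $T$ with eigenvalue above $(m+1)\tau/n$. Since $\operatorname{tr}T\le(m+1)\tau$, its rank is at most $2n$. By exchangeability, $\mathbb P(H_{00}>1/2)\le\eta/2$.

When $H_{00}\le1/2$, predict $\sum_{j\ge1}H_{0j}Y_j/(1-H_{00})$. The error is at most $2\|U_0\|$, where

$$
U=(\mathrm{Id}-H)(Y_i)_{i=0}^m=\sum_{k>n}\big((\mathrm{Id}-H)\boldsymbol\phi_k\big)\otimes c_k
$$

and $c_k$ are the Chebyshev coefficients of $f$. The triangle inequality gives $\sum_i\|U_i\|^2\le(m+1)\tau^2$. If $\mathcal Y$ is a Hilbert space, then

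$$
\sum_i\|U_i\|^2\le\|(\mathrm{Id}-H)T(\mathrm{Id}-H)\|\sum_{k>n}\frac{\|c_k\|^2}{d_k}\le\frac{(m+1)\tau^2}{n}.
$$

By exchangeability, $\mathbb E\|U_0\|^2\le Cn^{-2\kappa}$ in both cases. Markov's inequality finishes the proof. ∎

## D Proofs of Theorem 4.1 and Corollary 4.2

### D.1 The code

Let $d$ be a large integer, and set

$$
Q=2^d,\qquad k=d^2,\qquad V=\mathbb F_Q^d,\qquad K=|V|=2^k .
$$

All $o(1)$ terms refer to $d\to\infty$. In particular, $k$ and $Q$ are $K^{o(1)}$.

Identify the additive group $V$ with $\{0,1\}^k$, with characters $\chi_s(v)=(-1)^{s\cdot v}$. Fix a nontrivial additive character $\psi:\mathbb F_Q\to\{\pm1\}$ and a set $B\subset\mathbb F_Q$ of size $h=\lfloor Q/d\rfloor$.

Independently for each $s\in V$, draw a uniformly random polynomial $P_s:V\to\mathbb F_Q$ of degree less than $h$ in each of its $d$ variables. Put $u_s=\psi\circ P_s\in\{\pm1\}^V$. We use three facts.

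- **(a)** By interpolation, the signs $u_s(w)$ for $(s,w)\in\Omega:=V\times B^d$ are independent and uniform. Moreover, $|\Omega|\ge K^2/(2d)^d=K^{2-o(1)}$.
- **(b)** The entries of each $u_s$ are uniform and pairwise independent, since $h\ge2$.
- **(c)** For all $v,w\in V$, we have $u_s(w)=\prod_{\lambda\ne0}u_s(w+\lambda v)$. Indeed, $\deg P_s\le d(h-1)\le Q-2$, and $\sum_{\lambda\in\mathbb F_Q}\lambda^i=0$ for $0\le i\le Q-2$.

Define the real matrix $W=K^{-1}\sum_su_s\chi_s^\top$, so that $W\chi_s=u_s$. Then

$$
(W^\top u_s)(v)=\chi_s(v)+\sum_{s'\ne s}\chi_{s'}(v)\frac{\langle u_{s'},u_s\rangle}K .
$$

Given $u_s$, the summands are independent and bounded by one. By (b), they are centered with variance $1/K$. Bernstein's inequality and a union bound show that, for large $d$, with probability at least $0.99$,

$$
\|W^\top u_s\|_\infty\le2k\qquad\text{for all }s.\tag{D.1}
$$

On this event, also $|We_v|^2=K^{-1}\sum_s\chi_s(v)\langle u_s,We_v\rangle\le2k$. We assume (D.1) in §D.2 and §D.3.

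### D.2 Equations that retrieve one bit

The first $2k$ latent variables form an address $t=(s,w)\in[-1,1]^{2k}$. The next variables, collectively called $\zeta$, are the following vectors in $[-1,1]^V$:

$$
y^1,\dots,y^k,\qquad z^0,\dots,z^k,\qquad o^i,\ \pi^{i,\alpha,\alpha'}\quad(1\le i<Q,\ \alpha,\alpha'\in\{\pm1\}).
$$

Set $y^0=o^0=\mathbf 1$. Enumerate $\mathbb F_Q\setminus\{0\}$ as $\lambda_1,\dots,\lambda_{Q-1}$, and let $\mathsf e_i$ be the standard basis of $\{0,1\}^k$. Define a residual $R(t,\zeta)$ with four blocks:

$$
\begin{aligned}
R_1&:\quad y^i(v)-(1-2s_iv_i)\,y^{i-1}(v),\\
R_2&:\quad z^0-Wy^k,\\
R_3&:\quad z^i(v)-(1-w_i)\,z^{i-1}(v)-w_i\,z^{i-1}(v+\mathsf e_i),\\
R_4&:\quad 1+\alpha\,o^{i-1}(v)+\alpha'z^k(\lambda_iv)+\alpha\alpha'o^i(v)-2\big(1+\pi^{i,\alpha,\alpha'}(v)\big).
\end{aligned}
$$

Here $1\le i\le k$ in $R_1$ and $R_3$, and $1\le i<Q$ in $R_4$. Both $R$ and $\zeta$ have at most $J=(2k+1+5Q)K=K^{1+o(1)}$ coordinates. Define the seminorm

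$$
[R]=\|R_1\|_1+\max_{s'\in V}|\langle u_{s'},R_2\rangle|+\|R_3\|_1+\|R_4\|_1 .
$$

**Lemma D.1 (Stable retrieval).** *Let $t=(s,w)\in\{0,1\}^{2k}$. There is $\bar\zeta$ in the cube with $R(t,\bar\zeta)=0$. Moreover, every $\zeta$ in the cube satisfies*

$$
\|o^{Q-1}-u_s(w)\mathbf 1\|_1\le2kQ\,[R(t,\zeta)].
$$

*Proof.* Solving the first three blocks recursively gives sign vectors with $\bar y^k=\chi_s$, $\bar z^0=u_s$ and $\bar z^k=u_s(w+\cdot)$. Put $\bar o^i(v)=\bar o^{i-1}(v)\bar z^k(\lambda_iv)$. The first four terms of $R_4$ then factor as

$$
(1+\alpha\bar o^{i-1}(v))(1+\alpha'\bar z^k(\lambda_iv))\in\{0,4\},
$$

so $R_4$ vanishes for suitable $\bar\pi\in\{\pm1\}$. By (c), $\bar o^{Q-1}=u_s(w)\mathbf 1$.

Now let $\zeta$ be arbitrary. The recursions in $R_1$ and $R_3$ act by $\ell^1$-isometries, so $\|y^k-\chi_s\|_1\le\|R_1\|_1$. Since $u_s$ is a vertex of the cube containing $z^0$, (D.1) gives

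$$
\begin{aligned}
\|z^0-u_s\|_1=\langle u_s,u_s-z^0\rangle
&=\langle W^\top u_s,\chi_s-y^k\rangle-\langle u_s,R_2\rangle\\
&\le2k\|R_1\|_1+|\langle u_s,R_2\rangle| .
\end{aligned}
$$

Adding $\|R_3\|_1$ yields $\|z^k-\bar z^k\|_1\le2k[R]$.

For each $(i,v)$, let $\rho_{i,v}$ be the entry of $R_4$ with $\alpha=-\bar o^{i-1}(v)$ and $\alpha'=-\bar z^k(\lambda_iv)$. We use $1+\pi\ge0$, and $|q-\bar q|=1-\bar qq$ for $q\in[-1,1]$ and $\bar q=\pm1$. Rearranging that entry gives

$$
|o^i(v)-\bar o^i(v)|\le|o^{i-1}(v)-\bar o^{i-1}(v)|+|z^k(\lambda_iv)-\bar z^k(\lambda_iv)|+|\rho_{i,v}| .
$$

Sum over $i$ and $v$. Each map $v\mapsto\lambda_iv$ permutes $V$, so

$$
\|o^{Q-1}-\bar o^{Q-1}\|_1\le2k(Q-1)[R]+\|R_4\|_1\le2kQ[R].\qquad∎
$$

### D.3 Verifying Assumption 2.1

If $\mathcal X=\ell^2$, put $\|R\|_*=|R|$ and $\Lambda=\sqrt J$. If $\mathcal X=\ell^\infty$, put $\|R\|_*=[R]$ and $\Lambda=1$. In both cases $[R]\le\Lambda\|R\|_*$.

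There is a linear map $U$ into finitely many coordinates of $\mathcal X$ with $\|UR\|=\|R\|_*$. For $\ell^\infty$, this holds because $[\cdot]$ is a maximum of finitely many absolute values of linear functionals.

Write $R(t,\zeta)=\sum_{i=0}^{2k}t_i(G_i\zeta+h_i)$ with $t_0=1$. Apart from the term $Wy^k$, each coordinate of $\zeta$ occurs in $O(Q)$ equations with bounded coefficients. The columns of $W$ are controlled by (D.1) and the bound following it. Hence every column of every $G_i$ has $*$-norm at most $K^{o(1)}$. Also $\|h_i\|_*\le K^{1+o(1)}$.

By (2.1) and (4.1), on $\mathcal R(b)$ we have $\|t\|_1\le K^{o(1)}$ and $\|\zeta\|_1\le K^{1/p+o(1)}$. We can therefore choose deterministic numbers $\delta_0=K^{-o(1)}$ and $\delta=K^{-1/p-o(1)}$ such that

$$
a=(\delta_0t,\ \delta UR)\in\mathcal H(b;\mathcal X),\qquad f=\frac{\delta}{8kQ\Lambda}\sum_{v\in V}o^{Q-1}(v)\in\mathcal H(b;\mathbb R).
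$$

For $t\in\Omega$, let $x^t=(t,\bar\zeta,0,0,\dots)$. For any $x'=(t',\zeta',\dots)\in D$, Lemma D.1 gives

$$
|f(x')-f(x^t)|\le\frac\delta4\|R(t,\zeta')\|_*\le\frac\delta4\Big(\|R(t',\zeta')\|_*+K^{1+o(1)}\|t'-t\|_\infty\Big).
$$

Since $p<1$, we have $\delta K^{1+o(1)}\le\delta_0$ for large $d$. The right side is then at most $\|a(x')-a(x^t)\|$. Thus every distribution on $\{x^t:t\in\Omega\}$ defines a problem in $\mathfrak P(\mathcal X)$. Its data are

$$
X=(\delta_0t,0),\qquad Y=\Delta\,u_s(w),\qquad\Delta=\frac{\delta K}{8kQ\Lambda}=K^{-\kappa-o(1)}.\tag{D.2}
$$

### D.4 Final arguments

Choose the least sufficiently large $d$ with $|\Omega|\ge100(1+\eta m)$. Consecutive values of $K$ differ by a factor $K^{o(1)}$, so $\Delta\ge c(1+\eta m)^{-\kappa/2-\gamma}$.

Spread mass $10\eta$ uniformly over $\Omega$, and put the remaining mass on one fixed address. Draw the code at random and generate data by (D.2), whether or not (D.1) holds. The inputs are independent of the code, and by (a) the labels at distinct addresses are independent and uniform in $\{\pm\Delta\}$.

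Each address other than the fixed one is absent from the sample with probability at least $0.9$. At an absent address, any learner errs by at least $\Delta$ with probability at least $1/2$. The expected fraction of $\Omega$ with such an error is therefore at least $0.44$. This fraction exceeds $1/10$ with probability at least $0.34/0.9>0.37$.

Discard the event on which (D.1) fails. Then, for some code satisfying (D.1), the fraction exceeds $1/10$ with probability at least $1/3$. When it does, $e_\eta\ge\Delta$. This proves Theorem 4.1. ∎

For Corollary 4.2, insert Theorem 3.1 and the bound $e_\eta\le6$ into (2.2) to obtain the upper bound. For the lower bound, use $\|F-\widehat F\|_{L^q_\mu}\ge\eta^{1/q}e_\eta$ with $\eta=1/10$ and with $\eta=1/(10m)$. ∎

## E Proof of Theorem 4.3

Fix an integer $q\ge2$. Constants may depend on $p$ and $q$. Let $h$ be the least sufficiently large integer such that $K=h^q$ satisfies $K^2\ge1000(m+1)$. Then $K\asymp\sqrt m$.

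*Step 1: Construction.* Let $\mathcal T=\bigoplus_{j=0}^q(\mathbb R^h)^{\otimes j}$, which has dimension at most $2K$. Write $z_\varnothing$ for the scalar component of $z\in\mathcal T$.

For $t=(t^1,\dots,t^q)\in[-1,1]^{qh}$, let $\Pi(t):\mathcal T\to\mathcal T$ send level $j$ to level $j-1$ by contracting the last index with $t^j/\sqrt h$. It sends level $0$ to zero. Then $\|\Pi(t)\|\le1$ and $\Pi(t)^{q+1}=0$, so

$$
\|(\mathrm{Id}-\Pi(t))^{-1}\|\le q+1 .
$$

The latent variables are, in order, $t$, a vector $y\in[-1,1]^K$, and three vectors in the unit cube of $\mathcal T$. Let $z$ be the sum of these three vectors. At most $8K$ variables are used. For a matrix $W:\mathbb R^K\to(\mathbb R^h)^{\otimes q}\subset\mathcal T$ with $\|W\|\le1$, define

$$
u=(\mathrm{Id}-\Pi(t))z+Wy,\qquad a_0=\delta(\sqrt K\,t,\ y,\ u),\qquad f=\frac{\delta\,z_\varnothing}{6(q+1)} .
$$

By (2.1), both $a_0$ and $f$ are bounded by $1/2$ on $\mathcal R(b)$ if $\delta=c\,b_{qh}b_{8K}$ with $c$ small.

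For two latent points,

$$
(\mathrm{Id}-\Pi(t'))(z'-z)=u'-u-W(y'-y)+(\Pi(t')-\Pi(t))z .
$$

Since $|z|\le5\sqrt K$, this gives

$$
|z'-z|\le(q+1)\big(|u'-u|+|y'-y|+5\sqrt K|t'-t|\big).
$$

Hence $|f(x')-f(x)|\le|a_0(x')-a_0(x)|$ for all $x,x'\in D$.

*Step 2: A direction missed by the labels.* Draw the entries of $W$ independently from $N(0,(10K)^{-2})$. By Markov's inequality, $\|W\|\le1$ with probability at least $0.99$. Index the test point by $0$ and the training points by $1,\dots,m$. Put

$$
v=\Big(\bigotimes_{j=1}^q\frac{t^j}{\sqrt h}\Big)y^\top\in\mathbb R^{K\times K},\qquad\vartheta=3^{-q-1}.
$$

For every $K\times K$ matrix $M$,

$$
\big((\mathrm{Id}-\Pi(t))^{-1}My\big)_\varnothing=\langle v,M\rangle,\qquad\mathbb E\langle v,M\rangle^2=\vartheta|M|^2/K.\tag{E.1}
$$

Let $v^\perp$ be the component of $v_0$ orthogonal to $v_1,\dots,v_m$. By (E.1), $\mathbb E|v_0-v^\perp|^2\le\vartheta K/1000$. By the law of large numbers, $|v_0|^2/K\to\vartheta$ in probability as $h\to\infty$. Also,

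$$
\mathbb E\Big|\sum_{i=0}^m\big(y_iy_i^\top-\tfrac13\mathrm{Id}\big)\Big|^2\le(m+1)K^2 .
$$

Markov's inequality now shows that, with probability at least $0.98$,

$$
|v^\perp|^2\ge\vartheta K/4\qquad\text{and}\qquad\Big\|\sum_{i=0}^my_iy_i^\top\Big\|\le K^2.\tag{E.2}
$$

*Step 3: A translation that preserves the data.* Condition on all $(t_i,y_i)$ and assume (E.2). Let $M=c_1v^\perp/(K|v^\perp|)$, and consider the translation

$$
W\mapsto W+M,\qquad z_i\mapsto z_i-(\mathrm{Id}-\Pi(t_i))^{-1}My_i\quad(0\le i\le m).
$$

It preserves every $u_i$. By (E.1), it also preserves every training label. It changes the test label by at least $2\Delta$, where $\Delta\asymp\delta K^{-1/2}$ once $c_1$ is fixed.

The coordinates of $(W,z_0,\dots,z_m)$ are independent. Each coordinate of $z_i$ is a sum of three uniform variables. Its density has a Lipschitz square root, and hence finite Fisher information $I_3$.

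A shift by $s$ changes a density with Fisher information $I$ by at most $Is^2/4$ in squared Hellinger distance. This squared distance is subadditive over products. By (E.2), $\sum_i|My_i|^2\le c_1^2$, so the total is at most

$$
\tfrac14c_1^2\big(100+I_3(q+1)^2\big).
$$

Choose $c_1$ so that the translation changes the law by at most $0.01$ in total variation. The event that a learner using $a_0$ has test error less than $\Delta$ is disjoint from its translate. Its conditional probability is therefore at most $0.505$.

*Step 4: Injectivity.* Append further coordinates to $a_0$. For each unused latent variable $x_j$, append $\delta_1b_jx_j$. For each latent variable $x_j$ entering $z$, append

$$
\delta_1\big(\delta_2x_j+P_j(x_1)\big),
$$

where the $P_j$ are independent random polynomials of degree at most $m$, with independent coefficients uniform in $[-1,1]$. Note that $x_1$ is a coordinate of $t$ and is already observed.

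For small $\delta_1>0$ and all $0<\delta_2\le1$, the resulting map $a$ is injective and belongs to $\mathcal H(b;\ell^2)$ whenever $\|W\|\le1$. Appending coordinates preserves the Lipschitz bound.

When $\delta_2=0$, the new observations are independent of $(W,z_0,\dots,z_m)$ given the $(t_i,y_i)$, so Step 3 still applies. The $m+1$ sampled values of $x_1$ are almost surely distinct. The values of each $P_j$ at these points therefore have a joint density. By continuity of translations in $L^1$, a small $\delta_2>0$ changes the joint law of $W$, the observations and the test label by at most $0.01$ in total variation.

*Step 5: Conclusion.* With probability at least $0.98\cdot0.495-0.02>0.46$, we have $\|W\|\le1$ and the test error is at least $\Delta$. So some problem in $\mathfrak P_{\rm unif}$ has test error at least $\Delta$ with probability at least $0.46$. For this problem, $e_{1/10}\ge\Delta$ with probability at least $0.4$ over the training data.

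Up to logarithmic factors, $\Delta\asymp m^{-1/4-(1+1/q)/(2p)}$. Taking $q$ large proves the theorem. ∎

## F Proof of Proposition 4.4

We embed parity functions and use their orthogonality, a standard argument against linear methods. Let $k=\lceil\log_2(2m)\rceil$. Take latent variables $t,z\in[-1,1]^k$ and set $z_0=1$. For $S\subseteq\{1,\dots,k\}$, define

$$
R_j=\begin{cases}z_j-t_jz_{j-1},&j\in S,\\ z_j-z_{j-1},&j\notin S,\end{cases}\qquad a=\delta(t,R),\qquad f=\frac{\delta z_k}{\sqrt{2k}} .
$$

By (2.1), condition (A.I) holds with $\delta=c\,b_{2k}^2$.

Let $t$ be uniform on $\{\pm1\}^k$, and let $z$ solve $R=0$, so that $z_k=\prod_{j\in S}t_j$. For any $(t',z')$ in the cube, induction gives

$$
|z_k'-z_k|\le\|t'-t\|_1+\|R(t',z')\|_1 .
$$

By Cauchy–Schwarz, (A.III) holds with $\omega$ the identity.

The input law does not depend on $S$, and hence neither do the weights $\lambda_i$. For distinct $t$, the functions $S\mapsto\prod_{j\in S}t_j$ are orthonormal. Averaged over $S$, the squared error at every unseen $t$ is therefore at least $\delta^2/(2k)$. At least half of the inputs are unseen. Thus some $S$ has mean-square error at least $\delta^2/(4k)\ge c(\log m)^{-C}$. ∎
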